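\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\dep}{\operatorname{depth}}

\begin{document}
\title{On Tree Equilibria in Network Creation Games under Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tree Equilibria under Every Symmetric Norm}
\institute{}
\maketitle

\begin{abstract}
We study Nash equilibria and the price of anarchy in network creation games
whose usage cost is an arbitrary symmetric norm. Each of $n$ agents buys edges
at price $\alpha$ and also pays the norm of its vector of distances, the norm
being the same for all agents. The $\ell_1$ norm gives the sum-distance game
and the $\ell_\infty$ norm gives the max-distance game. For these two norms,
separate arguments show that equilibria are trees when edges are expensive.
Our main result is a tree theorem for all symmetric norms at once: if
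$\alpha>10^5\|\one\|$, where $\one$ is the all-ones vector, then every
equilibrium graph is a tree and the price of anarchy is at most $11$. Smaller
constants are known for $\ell_1$ and $\ell_\infty$. The order $\|\one\|$ is
optimal for every symmetric norm when $n\ge4000$ is a multiple of five. No
constant suffices if the norm is only monotone, or if the agents use different
symmetric norms. We also show that the price of anarchy is always
$2^{O(\sqrt{\log n})}$, and is bounded when $\alpha\le n^{-\varepsilon}\|\one\|$
for fixed $\varepsilon>0$. Using networks of Alimi et al., we show that for
infinitely many $n$ every symmetric norm has a price at which it is
$\Omega(\sqrt{\log n/\log\log n})$.
\end{abstract}

\section{Introduction}

Communication networks and social networks grow out of the decisions of
participants who pay for their own links and want to be close to everybody
else. The standard model of this process is the network creation game of
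Fabrikant et al.~\cite{fabrikant}. Every agent is a vertex, buys incident edges
at price $\alpha$ each, and pays a usage cost equal to the sum of its distances
to the other agents. In the variant of Demaine et al.~\cite{demaine}, the usage
cost is the largest of these distances.

Wang~\cite{wang} interprets the two costs as attitudes towards risk. A
sum-distance agent plans for an average partner, and a max-distance agent plans
for the worst one. Many attitudes lie in between. An agent may care about the
farthest five percent of its partners, or may penalize distances quadratically.
All these costs are \emph{symmetric norms} of the distance vector, that is,
norms invariant under permutations and sign changes of the coordinates. This
class contains the $\ell_p$ norms, the sums of the $k$ largest coordinates, and
all sums and maxima of such norms.

The main questions about these games concern the shape of the equilibria and
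their efficiency, measured by the price of anarchy (PoA). They meet in the tree
conjecture, which asks how expensive edges must be before cycles disappear. All
equilibria are trees for $\alpha>2n$ in the sum-distance game~\cite{dippel} and
for $\alpha>19$ in the max-distance game~\cite{wang}. The two bounds have the
same order in units of $\|\one\|$, the cost of one step to every agent. The
known upper bounds on the PoA match in the same way, although the equilibrium
conditions of one game do not transfer to the other~\cite{schlegel}. We ask
whether this agreement is special to $\ell_1$ and $\ell_\infty$.

The main contribution of this paper is to show that it is not. \emph{If all
agents use the same symmetric norm and $\alpha>10^5\|\one\|$, then every
equilibrium graph is a tree} (Theorem~\ref{main}). The constant depends neither
on $n$ nor on the norm. The order $\|\one\|$ is optimal for every symmetric
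norm, at least when $n\ge4000$ is a multiple of five (Theorem~\ref{five}). For
these $n$, the tree threshold is therefore $\Theta(n^{1/p})$ for $\ell_p$ and
$\Theta(k)$ for the sum of the $k$ largest distances. Both hypotheses are
needed. Cycles survive at arbitrarily high normalized prices under a common
norm that is not symmetric, and also under symmetric norms that vary between
agents (Theorem~\ref{needed}). The known qualitative behavior of the PoA also
extends to every symmetric norm, as Table~\ref{summary} shows. We have not
optimized the constant $10^5$, and we do not improve the numerical bounds for
the two classical games.

\begin{table}
\centering
\caption{Bounds on the PoA for every symmetric norm with $\|\one\|=1$. The lower
bound holds for infinitely many $n$, at a price depending on $n$.}
\label{summary}
\begin{tabular}{l|c|c|c}
 & $\alpha\le n^{-\varepsilon}$ & worst case over $\alpha$ & $\alpha>10^5$\\ \hline
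upper (Theorem~\ref{poa}) & $2^{O(1/\varepsilon)}$ & $2^{O(\sqrt{\log n})}$ & $11$\\
lower (Theorem~\ref{lowerpoa}) & & $\Omega(\sqrt{\log n/\log\log n})$ &
\end{tabular}
\end{table}

\section{Related Work}

Fabrikant et al.~\cite{fabrikant} proved that tree equilibria of the
sum-distance game have constant PoA, and posed the tree conjecture. Albers et
al.~\cite{albers} refuted its original form and showed that equilibria are
trees for $\alpha\ge12n\lceil\log n\rceil$. Mihal\'ak and Schlegel~\cite{ms}
reached a linear bound by estimating the average degree of a biconnected
component from both sides. Their bound $273n$ was lowered to $65n$~\cite{mmm},
$17n$~\cite{am}, $4n-13$~\cite{bl} and $2n$~\cite{dippel}, with min cycles as a
second main tool. The PoA is constant for
$\alpha\le n^{1-\varepsilon}$~\cite{demaine} and for
$\alpha>(1+\varepsilon)n$~\cite{am2}, and is always
$2^{O(\sqrt{\log n})}$~\cite{demaine}. Alimi et al.~\cite{alimi} recently
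showed that it is unbounded.

For the max-distance game, Mihal\'ak and Schlegel~\cite{ms} proved that
equilibria are trees for $\alpha>129$. Wang~\cite{wang} combined the degree and
min-cycle methods to reach $\alpha>19$. Schlegel~\cite{schlegel} showed that
the PoA is unbounded at $\alpha=1$ and bounded for $\alpha\le n^{-\varepsilon}$.

Wang's paper is the closest to ours. Subsections~\ref{cycles}
and~\ref{threads} follow its arguments on cycles and on the upper bound for the
average degree, which survive the change of norm. The other half of the degree
method does not carry over. It shows that paths of degree-two vertices are
short, using linearity in the sum-distance game and integrality of the
eccentricities in the max-distance game. A general norm has neither property.
We allow such paths to be long and give a global argument about the parts of
the graph attached to them (Subsections~\ref{lowerdepth}--\ref{trees}).

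Symmetric norms are established objectives in combinatorial optimization, for
example in~\cite{cs}. We know of no earlier tree theorem for usage costs given
by a norm other than a multiple of $\ell_1$ or $\ell_\infty$.

\section{Game Model}

Let $V$ be a set of $n\ge3$ agents. Agent $v$ chooses
$s_v\subseteq V\setminus\{v\}$ and buys an undirected edge to every member of
$s_v$. Let $G$ be the resulting graph, $d$ its distance function, and
$\dv_v=(d(v,u))_{u\in V}$. Given $\alpha>0$ and a symmetric norm on
$\mathbb R^V$, the cost of $v$ is
\[
 \alpha|s_v|+D(v),\qquad\text{where } D(v)=\|\dv_v\|.
\]
The cost is infinite if $G$ is disconnected. We call $G$ an \emph{equilibrium
graph} if no agent can strictly lower its cost by changing its own set. An
equilibrium graph is connected, and each of its edges has exactly one buyer,
its \emph{owner}. The social cost is the sum of all costs. The PoA is the
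largest ratio between the social cost of an equilibrium and the minimum social
cost.

Dividing all costs by $\|\one\|$ changes neither the equilibria nor the PoA.
\textbf{From now on we assume $\|\one\|=1$.} Inequalities between vectors are
coordinatewise. A symmetric norm is monotone on nonnegative vectors, so for
$x,y\ge0$ and $c\ge0$,
\begin{equation}\label{lip}
 x\le y+c\one\quad\Longrightarrow\quad\|x\|\le\|y\|+c.
\end{equation}
Averaging a vector over a group of permutations does not increase its norm. In
particular, the norm of a nonnegative vector lies between its mean and its
maximum. For $p\in\mathbb R^V$ and $X\subseteq V$, write
$p(X)=\sum_{u\in X}p_u$.

\begin{lemma}\label{support}
For every nonzero $y\ge0$ there is a vector $p\ge0$ such that
\begin{enumerate}
\item[(a)] $\|x\|\ge\|y\|+\langle p,x-y\rangle$ for all $x$;
\item[(b)] $p_u\ge p_w$ whenever $y_u\ge y_w$;
\item[(c)] $\|y\|/\max_u y_u\le p(V)\le1$.
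\end{enumerate}
\end{lemma}
\begin{proof}
Take $p$ in the dual unit ball with $\langle p,y\rangle=\|y\|$. Replace its
entries by their absolute values, arrange them in the same order as those of
$y$, and average them over each level set of $y$. These operations stay in the
dual ball and do not decrease $\langle p,y\rangle$. They give (b). Parts (a)
and (c) follow from $\langle p,y\rangle=\|y\|$ and
$\langle p,x\rangle\le\|x\|$.\qed
\end{proof}

A \emph{biconnected component} is a maximal $2$-connected subgraph with at
least three vertices. Every connected graph other than a tree has one. Let $H$
be such a component. Shortest paths between vertices of $H$ stay in $H$. For
$x\in V(H)$, let $S(x)$ be the set of vertices whose nearest vertex in $H$ is
$x$, and put $\dep(u)=d(u,x)$ for $u\in S(x)$. These sets partition $V$, and
every path leaving $S(x)$ passes through $x$. For $I\subseteq V(H)$, put
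$S(I)=\bigcup_{x\in I}S(x)$.

The vertices of degree at least three in $H$ cut $H$ into \emph{threads}, which
are paths whose inner vertices have degree two in $H$. If $H$ is a cycle, we
regard it as one thread with both ends at an arbitrary vertex. A cycle $C$ is a
\emph{min cycle} if distances along $C$ equal distances in $G$. A path or cycle
is \emph{directed} if it can be traversed so that every edge is entered from
its owner.

\section{Equilibrium Graphs}

This section proves the tree theorem and the upper bounds on the PoA.
Throughout, $G$ is an equilibrium graph, $R=\min_vD(v)$, and $r$ is a vertex
with $D(r)=R$. If $G$ is not a tree, $H$ is a biconnected component of $G$ and
$m=|E(H)|$.

The idea is to obtain two conflicting estimates of the depths of the sets
$S(x)$. For large $\alpha$, most of $H$ consists of long directed threads
(Subsection~\ref{threads}). Every short piece of a thread must carry a set of
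vertices that deters a shortcut, and distant pieces must, with few exceptions,
carry these sets at very different depths (Subsection~\ref{lowerdepth}). The
depths therefore fill a range of length comparable to $m$. However, few
attached sets can have depth $2m/3$, since their deepest agents would buy an
edge (Subsection~\ref{upperdepth}). We compare the two estimates in
Subsection~\ref{trees}.

\subsection{Cycles in the Equilibrium Graph}\label{cycles}

We first show that the agents of $H$ have almost equal usage costs, and that
deleting an edge is about as harmful as the price requires.

\begin{lemma}\label{global}
For all $u,v\in V$, we have $D(v)\le R+1+\alpha$ and $d(u,v)\le D(u)+D(v)$.
\end{lemma}
\begin{proof}
By buying an edge to $r$, agent $v$ obtains a distance vector at most
$\dv_r+\one$. The second claim follows from $\dv_u+\dv_v\ge d(u,v)\one$.\qed
\end{proof}

Let $T$ be a shortest path tree rooted at $b$. An edge owned by $a$ is
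\emph{spare} for $T$ if it does not join $a$ to one of its children.

\begin{lemma}\label{spare}
If $a$ owns $j\ge1$ spare edges, then $D(a)\le D(b)+1-(j-1)\alpha$.
\end{lemma}
\begin{proof}
The root owns no spare edge, so $a\ne b$. Let $a$ replace its spare edges by
$ab$. It reaches its descendants along $T$, and all other vertices through $b$
and then along $T$. Its new distance vector is at most $\dv_b+\one$.\qed
\end{proof}

An edge $e$ of a min cycle $C$ is \emph{opposite} to $w\in V(C)$ if deleting
$e$ changes no distance from $w$ along $C$. Every $w$ has an opposite edge $e$,
and $C-e$ extends to a shortest path tree rooted at $w$. If $e$ is opposite to
$a$ and $b$ is an end of $e$, then one of the two edges of $C$ at $a$ is
opposite to $b$.

\begin{lemma}\label{directed}
For $\alpha>2$, every cycle has length at least $\alpha+2$, every edge of $H$
lies on a min cycle, and all min cycles and threads are directed.
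\end{lemma}
\begin{proof}
Deleting an edge of a cycle $C$ raises every distance by at most $|C|-2$, so
$|C|-2\ge\alpha$. A shortest cycle through a given edge is a min cycle, since a
shortcut could replace the arc that avoids this edge.

Suppose that a min cycle $C$ is not directed. Then some vertex $a$ owns both of
its edges on $C$. Let $b$ own an edge opposite to $a$. Lemma~\ref{spare} gives
$D(b)\le D(a)+1$. Let $e'$ be an edge at $a$ that is opposite to $b$, and
extend $C-e'$ to a shortest path tree rooted at $b$. Both edges of $C$ at $a$
are spare for this tree, so $D(a)\le D(b)+1-\alpha$. Hence $\alpha\le2$, a
contradiction. Finally, a thread is contained in any min cycle through one of
its edges.\qed
\end{proof}

\begin{lemma}\label{flat}
For $\alpha>2$, every $w\in V(H)$ satisfies
\[
 D(w)\le R+2\qquad\text{and}\qquad\|\dv_w+\tfrac m2\one\|\ge R+\alpha.
\]
Moreover, $m\ge2\alpha-4$ and $\alpha\le2R+7$.
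\end{lemma}
\begin{proof}
By Lemma~\ref{directed}, every vertex of $H$ owns an edge of $H$. Fix a
shortest path tree rooted at $r$. Starting at $w$, follow owned edges of $H$
down the tree until reaching a vertex $s$ that owns a spare edge. Then
$D(s)\le R+1$. If $s\ne w$, we have followed a shortest path, which extends to
a shortest path tree rooted at $s$. The edge that we used to leave $w$ is spare
for this tree. Thus $D(w)\le R+2$.

Let $C$ be a min cycle of $H$ through $w$, and let $b$ own an edge opposite to
$w$. If $b$ deletes this edge, it still reaches $w$ in $|C|/2$ steps, and no
distance from $w$ changes. Hence
\[
 R+\alpha\le D(b)+\alpha\le\|\dv_w+\tfrac{|C|}2\one\|\le R+2+\tfrac{|C|}2 .
\]
Since $|C|\le m$, this proves the second inequality and $m\ge|C|\ge2\alpha-4$.
Two vertices of $C$ are at distance at least $\alpha-5/2$, so
Lemma~\ref{global} gives $\alpha-5/2\le2R+4$.\qed
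\end{proof}

\subsection{Upper Bound on the Number of Threads}\label{threads}

We next show that $H$ has only $O(m/\alpha)$ threads, by separating the owners
of non-tree edges as in~\cite{ms,wang}.

\begin{lemma}\label{sparse}
For $\alpha\ge4$ and $k=\lfloor\alpha/2\rfloor-1$, the component $H$ has at
most $3m/k$ threads.
\end{lemma}
\begin{proof}
Let $T$ be a shortest path tree rooted at some $b\in V(H)$. It contains a
spanning tree of $H$. Let $\beta$ be the number of edges of $H$ outside $T$. If
$u$ owns such an edge $e$, then $e$ closes a cycle of length at most
$2d(b,u)+2$, so $d(b,u)\ge\alpha/2>k$. Let $A_e$ consist of $u$ and its $k-1$
nearest ancestors. We claim that these subsets of $V(H)\setminus\{b\}$ are
disjoint.

Suppose that $A_{e_1}$ meets $A_{e_2}$, where $e_i=u_iv_i$ is owned by $u_i$.
The lowest common ancestor $z$ of $u_1$ and $u_2$ lies in both sets. Neither
$v_i$ is in the subtree of $z$, since otherwise $e_i$ closes a cycle of length
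at most $2k$. Extend the tree path between $u_1$ and $u_2$ by $e_1$ and $e_2$.
The resulting trail $Q$ has length at most $2k$, so it is a path. Its end edges
are owned by their inner endpoints. Therefore some inner vertex $a$ owns both
of its edges on $Q$.

Let $a$ replace these two edges by $ab$, and consider any vertex $x$. If the
tree path from $b$ to $x$ uses no deleted edge below $a$, then $a$ reaches $x$
in at most $d(b,x)+1$ steps. Otherwise $x$ is in the subtree of a child $c$ of
$a$ on $Q$. This subtree also contains some $u_i$, with $j=d(c,u_i)\le k-2$.
The route $a,b,\dots,v_i,u_i,\dots,c,\dots,x$ is available and has length at
most
\[
 1+(d(b,c)+j+1)+1+j+d(c,x)\le d(b,x)+2k-1 .
\]
So $R+\alpha\le D(b)+2k-1\le R+2k+1$, contrary to the choice of $k$.

The claim gives $\beta\le|V(H)|/k\le m/k$. If $H$ is a cycle, it has one
thread and $\beta=1$. Otherwise, suppressing its degree-two vertices leaves a
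multigraph of minimum degree at least three and cycle rank $\beta$. This
multigraph has at most $3(\beta-1)$ edges, one for each thread.\qed
\end{proof}

\subsection{Lower Bound on Depth}\label{lowerdepth}

A \emph{segment} is a set of $60$ consecutive inner vertices of a thread. This
subsection shows that every segment carries more than a third of the vertices
that are far from it, for a suitable meaning of ``far''. It is the only step of
the tree theorem that needs invariance under permutations.

\begin{lemma}\label{witness}
For $\alpha>10^5$ and every segment $I$, there is a nonempty set
$U(I)\subseteq S(I)$ with the following property. If $t(I)$ is the least depth
of a vertex in $U(I)$, then fewer than $2|U(I)|$ vertices outside $S(I)$ have
distance at least $t(I)+62$ from $I$.
\end{lemma}
\begin{proof}
Write $I=\{x_1,\dots,x_{60}\}$, with neighbors $x_0$ and $x_{61}$ on the
thread, so that $x_j$ owns $x_jx_{j+1}$. Let $x_0$ swap $x_0x_1$ for
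$x_0x_{61}$, and let $y$ be its new distance vector. The equilibrium condition
gives $\|y\|\ge R$.

Let $d^\circ$ denote distance in $G-S(I)$. For $u\notin S(I)$ we have
$y_u=\min\{d^\circ(x_0,u),\,1+d^\circ(x_{61},u)\}$, and hence
\begin{equation}\label{outside}
 y_u=d(x_{30},u)-30\qquad\text{and}\qquad y_u\ge d(u,I)-1 .
\end{equation}
For $u\in S(x_j)$ with $1\le j\le60$, we have $y_u=62-j+\dep(u)$. Since there
are no short cycles, $d(x_{30},u)=|j-30|+\dep(u)$. Hence
\begin{equation}\label{inside}
 y_u\le d(x_{30},u)+32\qquad\text{and}\qquad y_u\le\dep(u)+61 .
\end{equation}

Take $p$ from Lemma~\ref{support} for $y$. By Lemmas~\ref{global}
and~\ref{flat}, every entry of $y$ is at most
$(R+2)+(R+1+\alpha)+32\le4R+42$. Also $R\ge(\alpha-7)/2>84$. Therefore
\begin{equation}\label{mass}
 p(V)\ge\frac{R}{4R+42}\ge\frac29 .
\end{equation}
By Lemma~\ref{support}(a), \eqref{outside} and \eqref{inside},
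\[
 R+2\ge D(x_{30})\ge\|y\|+\langle p,\dv_{x_{30}}-y\rangle
 \ge R+30\,p(V)-62\,p(S(I)).
\]
With \eqref{mass}, this gives $62\,p(S(I))\ge21\,p(V)$, so $p(S(I))>p(V)/3$.

By Lemma~\ref{support}(b), $p$ is a nonnegative combination of indicator
vectors of sets of the form $K=\{u:y_u\ge\theta\}$. One of these sets must
satisfy $|K\cap S(I)|>|K|/3$. Put $U(I)=K\cap S(I)$, so that
$|K\setminus U(I)|<2|U(I)|$. Applying \eqref{inside} to a shallowest vertex of
$U(I)$ gives $\theta\le t(I)+61$. By \eqref{outside}, every vertex outside
$S(I)$ at distance at least $t(I)+62$ from $I$ belongs to $K\setminus U(I)$.\qed
\end{proof}

Fix such a set $U(I)$ for every segment, and call $t(I)$ the \emph{level} of
$I$. The sets may have very different sizes. The next corollary says that a
segment with a smaller set must make up for it by depth.

\begin{corollary}\label{chain}
For $\alpha>10^5$, let $I,J_1,J_2$ be pairwise disjoint segments with
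$|U(I)|\le\min\{|U(J_1)|,|U(J_2)|\}$. Then for at least one $i\in\{1,2\}$,
\[
 t(I)\ge t(J_i)+d(I,J_i)-61 .
\]
\end{corollary}
\begin{proof}
Otherwise every vertex of $U(J_1)\cup U(J_2)$ has distance at least $t(I)+62$
from $I$. There are at least $2|U(I)|$ such vertices, all outside $S(I)$.\qed
\end{proof}

\subsection{Upper Bound on Depth}\label{upperdepth}

An agent of $H$ keeps its edge because being about $m/2$ steps farther from
everybody would cost about $\alpha$ or more. We now use convexity to show that
an agent at depth $2m/3$ would then usually pay for a shortcut.

\begin{lemma}\label{shallow}
For $\alpha>10^5$ and every $w\in V(H)$, at most nine vertices $x\in V(H)$ with
$d(w,x)\le m/45$ have a vertex of depth at least $2m/3$ in $S(x)$.
\end{lemma}
\begin{proof}
Suppose that $w_1,\dots,w_{10}$ are such vertices. Choose $z_i\in S(w_i)$ of
depth exactly $h=\lceil2m/3\rceil$. We have $d(z_i,u)=d(w_i,u)+h$ for
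$u\notin S(w_i)$, and $d(z_i,u)\ge d(w_i,u)-h$ for $u\in S(w_i)$. Each $u$ lies
in at most one of the ten sets, so
\[
 \frac1{10}\sum_{i=1}^{10}\dv_{z_i}\ge
 \dv_w+\Bigl(\frac45h-\frac m{45}\Bigr)\one\ge\dv_w+0.51m\,\one .
\]
Put $\varphi(c)=\|\dv_w+c\one\|$. Convexity of the norm and Lemma~\ref{global}
give $\varphi(0.51m)\le R+1+\alpha$. On the other hand, $\varphi$ is convex,
and Lemma~\ref{flat} gives $\varphi(0)\le R+2$ and $\varphi(m/2)\ge R+\alpha$.
Thus
\[
 \varphi(0.51m)\ge\varphi(m/2)+\frac{\varphi(m/2)-\varphi(0)}{50}
 \ge R+\alpha+\frac{\alpha-2}{50}>R+\alpha+1,
\]
a contradiction.\qed
\end{proof}

\subsection{Tree Nash Equilibria and Price of Anarchy}\label{trees}

We now count segments according to their levels to prove the main theorem, and
then bound the PoA.

\begin{theorem}\label{main}
For every $n$, every symmetric norm with $\|\one\|=1$, and every
$\alpha>10^5$, every equilibrium graph is a tree.
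\end{theorem}
\begin{proof}
Suppose that $G$ has a biconnected component $H$, with $m$ edges and $\tau$
threads. Lemmas~\ref{flat} and~\ref{sparse} give
\begin{equation}\label{sizes}
 m\ge199996\qquad\text{and}\qquad\tau\le3m/49999 .
\end{equation}
A thread with $\ell$ edges contains
$\lfloor(\ell-1)/60\rfloor\ge\ell/60-1$ consecutive disjoint segments. Discard
the first twelve and the last twelve of them, or all of them if there are
fewer than $24$. List the remaining segments thread by thread, in their order
along each thread. The length $B$ of the list satisfies
\[
 m/60-25\tau\le B\le m/60 .
\]
Consider two segments at least $25$ positions apart in the list. A path between
them crosses either $24$ intermediate segments of their common thread, or
twelve discarded segments at each end. Their distance is therefore at least
$24\cdot60+1=1441$.

\emph{Segments of level less than $2m/3$.} We claim that any $1380$ consecutive
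integers contain the levels of at most $27$ listed segments. Otherwise take
$28$ such segments in list order. Each of the first two is at distance at least
$1441$ from each of the last two. Among these four, let $I$ minimize $|U(I)|$,
and let $J_1,J_2$ be the two at the other end. Corollary~\ref{chain} gives
$t(I)\ge t(J_i)+1380$ for some $i$, which is impossible. So the number of
listed segments of level less than $2m/3$ is at most
\[
 27\Bigl(\frac{2m}{3\cdot1380}+1\Bigr)=\frac{3m}{230}+27 .
\]

\emph{Segments of level at least $2m/3$.} On each thread, group the listed
segments into runs of $\lceil m/1500\rceil$ consecutive segments, allowing the
last run to be shorter. There are at most $25+\tau$ runs. All vertices of a run
are within $m/50+30\le m/45$ of a middle vertex. By Lemma~\ref{shallow}, each
run contains at most nine segments of level at least $2m/3$. Their total number
is at most $225+9\tau$.

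Adding the two counts gives $m/60-25\tau\le3m/230+252+9\tau$. By \eqref{sizes},
\[
 0.0036<\frac1{276}=\frac1{60}-\frac3{230}\le\frac{34\tau+252}{m}
 \le\frac{102}{49999}+\frac{252}{199996}<0.0034,
\]
a contradiction.\qed
\end{proof}

\begin{remark}
Theorem~\ref{main} also holds when the norm is replaced by a symmetric convex
risk measure. This means a convex, nondecreasing, permutation-invariant
function $f:\mathbb R^V\to\mathbb R$ with $f(x+c\one)=f(x)+c$, such as
$\log(\frac1n\sum_ue^{x_u})$. Indeed, homogeneity was needed only for
Lemma~\ref{support} and for the estimates leading to \eqref{mass}. Take $p$ to
be a subgradient of $f$ at $y$, averaged over the level sets of $y$. Then
$p\ge0$, $p(V)=1$, and (a) holds. Applying (a) to $y$ with two coordinates
exchanged gives (b).
\end{remark}

The next proof adapts the social cost estimate of Albers et al.~\cite{albers}
and the ball-growing argument of Demaine et al.~\cite{demaine}.

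\begin{theorem}\label{poa}
For every symmetric norm with $\|\one\|=1$, the ratio between the social cost
of an equilibrium and the optimum is at most
\begin{enumerate}
\item[(a)] $11$ if the equilibrium graph is a tree, in particular if
$\alpha>10^5$;
\item[(b)] $2^{O(\sqrt{\log n})}$ for every $\alpha$;
\item[(c)] $2^{O(1/\varepsilon)}$ if $\alpha\le n^{-\varepsilon}$ with
$0<\varepsilon\le1$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
\begin{proof}
Fix a shortest path tree rooted at $r$. Every agent could keep only the edges
of this tree that it owns and, unless it is $r$, add an edge to $r$. Summing
the resulting upper bounds on the costs gives a social cost of at most
$(n-1)(2\alpha+1)+nR$. Every distance vector has mean at least $(n-1)/n$, so
the optimum is at least $(n-1)(\alpha+1)$. The ratio is therefore at most
\begin{equation}\label{ratio}
 2+\frac32\cdot\frac{R}{\alpha+1}.
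\end{equation}

For (a), let $v_0,\dots,v_\ell$ be a longest path in the tree, and let
$g_u\le\ell/2$ be the distance from $u$ to this path. Put
$x=(\dv_{v_0}+\dv_{v_\ell})/2=\frac\ell2\one+g$. By convexity we may assume
$D(v_0)\ge\|x\|$. An edge from $v_0$ to $v_{\lceil2\ell/3\rceil}$ brings every
vertex of the path within $\ell/3+1$ of $v_0$. The new distance vector is at
most $(\ell/3+1)\one+g\le\frac56x+\one$. Hence
$D(v_0)\le\alpha+1+\frac56D(v_0)$, so $R\le6(\alpha+1)$.

For (b) and (c), we may assume $R\ge13\lceil\alpha\rceil$. Let $N(k)$ be the
least number of vertices in a ball of radius $k$. Fix a vertex $v$ with
eccentricity $E$, and an integer $k$ with $1\le k\le R/12$. By
Lemma~\ref{global}, $12k\le E\le3D(v)$. In the ball of radius $12k$ around $v$,
take a maximal set $X$ with pairwise distances greater than $2k$. If $v$ buys
edges to $X\setminus\{v\}$, its distance to any $u$ is at most
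\[
 2k+1+\max\{0,d(v,u)-12k\}\le3k+(1-12k/E)\,d(v,u).
\]
Its usage cost falls by at least $12kD(v)/E-3k\ge k$, so $|X|\ge k/\alpha$. The
balls of radius $k$ around the vertices of $X$ are disjoint. Thus
$N(13k)\ge(k/\alpha)N(k)$.

Let $j$ be the largest integer with $R\ge13^j\lceil\alpha\rceil$. Iterating
from $k=\lceil\alpha\rceil$ gives
\[
 n\ge13^{j(j-1)/2}\,(\lceil\alpha\rceil/\alpha)^j .
\]
So $j=O(\sqrt{\log n})$, and $j\le1/\varepsilon$ if $\alpha\le n^{-\varepsilon}$.
Since $R/(\alpha+1)<13^{j+1}$, both claims follow from \eqref{ratio}.\qed
\end{proof}

\section{Non-Tree Equilibria}

This section shows the limits of the preceding results. For every symmetric
norm, cycles can occur at a constant price and the PoA can be large. Without a
common symmetric norm, cycles can occur at every large price.

\subsection{Lower Bound for the Tree Threshold}

We attach leaves to a small core, as Albers et al.~\cite{albers} do in the
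sum-distance game. The price has to be chosen according to the norm.

\begin{theorem}\label{five}
Let $n\ge4000$ be a multiple of five. For every symmetric norm with
$\|\one\|=1$, there is a non-tree equilibrium graph at some price
$\alpha\in[3/4,5/4]$.
\end{theorem}
\begin{proof}
Put $g=n/5$. Five hubs form a directed cycle, and each hub buys edges to $g-1$
leaves of its own. A hub and its leaves form a group. For $a\in\mathbb R^5$,
let $[a]$ be the norm of the vector that equals $a_i$ on group $i$. This is a
symmetric norm on $\mathbb R^5$. Put $\alpha=\frac14[5,4,3,2,1]$, which lies in
$[3/4,5/4]$.

We use the dominance principle for symmetric norms~\cite{bhatia}: if $a,b\ge0$
are nonincreasing and each partial sum of $a$ is at most the corresponding
partial sum of $b$, then $[a]\le[b]$. Together with the triangle inequality, it
gives
\begin{align}
 [3,3,2,2,1]&\le\tfrac{11}{15}[5,4,3,2,1]\le0.99\,[5,4,3,2,1]-\alpha,\label{c1}\\
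 [3,3,2,2,1]&\le0.99\,[2,2,2,2,1]+\alpha,\label{c2}\\
 [4,4,3,3,2]&\le0.99\,[3,3,3,2,2]+\alpha,\label{c3}\\
 [4,4,3,3,2]&\le0.99\,[2,2,2,2,2]+2\alpha.\label{c4}
\end{align}
The usage cost of a hub is at most $[3,3,2,2,1]$, and that of a leaf is at most
$[4,4,3,3,2]$. Since $6\alpha>4$, nobody gains by buying six more edges. A hub
must keep the edges to its own leaves, so a relevant deviation has at most six
other edges. Call their ends, the deviating agent and the hubs
\emph{exceptional}. Each group has at most $8\le g/100$ exceptional vertices.
If the new distances are at least $a_i$ on the rest of group $i$, averaging
within groups shows that the new usage cost is at least $0.99[a]$.

A hub that deletes its cycle edge does not gain, by \eqref{c1}. A hub that
increases its number of edges does not gain, by \eqref{c2}. A leaf that buys
one edge is adjacent to at most two hubs, so \eqref{c3} applies. If it buys
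more, \eqref{c4} applies.

It remains to consider a hub that swaps its cycle edge. Before the swap, it has
$g+1$ neighbors and $2(g-1)$ vertices at distance three, and none farther.
Afterwards, it has at most $g+1$ neighbors and at least $2(g-1)$ vertices at
distance three or more. No entry of its sorted distance vector decreases.\qed
\end{proof}

\subsection{Lower Bound for the Price of Anarchy}

We use the following networks. They are the flag graphs of Cames van Batenburg
and Korsky, in the quotient form of Isham et al., with the edge owners chosen
by Alimi et al. In a graph of diameter $L$, a \emph{private target} of an edge
$uv$, seen from $u$, is a vertex at distance $L$ from $u$ such that all
shortest paths from $u$ to it start with $uv$.

\begin{lemma}[\cite{alimi}, Theorem 1.1 and its proof via Proposition 2.2 and
Lemma 2.3]\label{flags}
Let $k\ge2$, let $q\ge2^{15}k^5$ be a prime power, and put $\Delta=(q+1)^k$,
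$L=2k$ and $P=\Delta^{L-1}$. There is a graph with $n$ vertices, where
$q^{2k^2}\le n\le\Delta^L$, of diameter $L$ and maximum degree at most
$\Delta$, with one owner per edge, such that for every vertex $u$:
\begin{enumerate}
\item[(a)] every edge at $u$ has at least $15P/16$ private targets seen from $u$;
\item[(b)] for every $z\ne u$ not adjacent to $u$, at most $5P/8$ private
targets of the edges owned by $u$ are within distance $L-1$ of $z$.
\end{enumerate}
\end{lemma}

Alimi et al.\ prove stability in the sum-distance game. Our observation is that
almost all distances equal the diameter, so every symmetric norm has a nearly
uniform supporting vector. Their count of lost and restored targets then
applies.

\begin{theorem}\label{lowerpoa}
For infinitely many $n$, there are a price $\alpha\le1$ and a strategy profile
that is an equilibrium for every symmetric norm with $\|\one\|=1$, and whose
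social cost is $\Omega(\sqrt{\log n/\log\log n})$ times the optimum for each
such norm.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{flags} with $q$ the least admissible power of two. Then
$k=\Theta(\sqrt{\log n/\log\log n})$ and
$n\ge\Delta^L(1-2k^2/q)\ge\Delta^L/2$. Put $\alpha=P/(2n)\le1$.

Fix $u$. At most $2P\le n/10$ vertices are within distance $L-1$ of $u$, so
$D(u)\ge0.9L$. Take $p$ from Lemma~\ref{support} for $\dv_u$. Its largest entry
$\pi$ is attained on every vertex at distance $L$. Part (c) of that lemma gives
$0.9n\pi\le1$ and $n\pi\ge0.9$. Thus $a=\alpha/(\pi P)$ lies in $[0.45,5/9]$.

Let $u$ drop $t$ edges and buy $s$ new ones. A private target of a dropped edge
stays within distance $L$ only if it is within $L-1$ of a new neighbor. The
number of private targets that move farther away is therefore at least
\[
 \max\{0,\tfrac{15}{16}t-\tfrac58s\}P\ge(\tfrac58t-\tfrac5{12}s)P .
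\]
A new edge $uz$ shortens the distance to a vertex $i$ steps from $z$ by at most
$L-1-i$. The total decrease in distances is thus at most
$s\sum_{i=0}^{L-2}(L-1-i)\Delta^i\le2sP/\Delta$. By Lemma~\ref{support}(a), the
cost of $u$ changes by at least
\[
 \pi P\Bigl(t\bigl(\tfrac58-a\bigr)+s\bigl(a-\tfrac5{12}-\tfrac2\Delta\bigr)\Bigr)\ge0 .
\]
So the profile is an equilibrium. It costs at least $0.9Ln$, whereas a star
costs at most $3n$.\qed
\end{proof}

\subsection{Asymmetric Norms and Mixed Populations}

Finally, we show that neither hypothesis of Theorem~\ref{main} can be dropped.
Every norm below gives $\one$ the value $1$.

\begin{theorem}\label{needed}
For every $\alpha\ge3$, a non-tree equilibrium graph exists for some $n$ in
each of the following settings.
\begin{enumerate}
\item[(a)] All agents use one suitably chosen monotone norm, which is not
symmetric.
\item[(b)] Each agent $v$ uses the mean of its $k_v$ largest distances, for
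suitably chosen integers $k_v$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), put $\ell=\lceil\alpha\rceil+1$. Take the directed cycle on
$\mathbb Z_{2\ell}$ in which $v$ buys the edge to $v+1$, and the norm
$\max_u(|x_u|+|x_{u+\ell}|)/2$. It suffices to check agent $0$. Its usage cost
is $\ell/2\le\alpha$, so buying more edges does not help. Deleting its edge
raises the distance to $1$ to $2\ell-1$, while $\ell+1$ stays at distance
$\ell-1$. The usage cost rises by at least $\ell-1\ge\alpha$. After a swap to
$t\in\{2,\dots,2\ell-1\}$, the distances to $1$ and $\ell+1$ sum to
$t+\min\{\ell-1,1+|\ell+1-t|\}\ge\ell+1$. So the usage cost rises.

For (b), put $h=\lfloor\alpha\rfloor+1\ge4$ and $L=h+2$. Take a cycle
$c_0,\dots,c_{L-1}$ in which $c_{i-1}$ buys the edge to $c_i$, with indices
modulo $L$. At $c_i$, root a complete $b_i$-ary tree $T_i$ of height
$h_i=\max\{1,i-1\}$, whose edges are bought by the parents. Let $\ell_i$ be its
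number of leaves. Fix $\varepsilon>0$ with $5h\varepsilon<h-\alpha$, noting
that $0<h-\alpha\le1$. Choose $b_{L-1},\dots,b_0$ in this order so that
$b_i\ge3/\varepsilon$ and the trees $T_j$ with $j>i$ together have at most
$\varepsilon\ell_i$ vertices. Agent $c_{i-1}$ uses the mean of its $\ell_i$
largest distances. All agents off the cycle use the maximum.

For $j<i$ we have $h_j+d(c_j,c_i)\le h$. Indeed, the left side is at most $i-1$
if $j\ge2$, and at most $1+L/2$ otherwise. So the diameter is at most $2h$.
Since $3\alpha\ge2h$, nobody gains by buying three more edges. Every agent must
keep an edge into the subtree of each child. Designate one such edge per child
and call its other edges \emph{extra}.

Let $v$ be off the cycle, so that it has no extra edge at present. After a
deviation with at most two extra edges, some branch of $T_{L-1}$ contains
neither $v$ nor an end of an extra edge. The leaves of this branch are at
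distance at least $h+1$. Hence $v$ saves at most $h-1\le\alpha$, which cannot
pay for an extra edge with a profit. Without extra edges, only the distances to
its descendants can change. These are currently at most $h-1$, so they do not
determine its eccentricity.

Now let $v=c_{i-1}$, which has one extra edge. All vertices of $T_0,\dots,T_i$
are within $h_i+1$ of $v$, so its usage cost is at most
$h_i+1+2h\varepsilon$. Consider a deviation with at most three extra edges, and
let $\delta\le h+1$ be the new distance to $c_i$. At least a fraction
$1-\varepsilon$ of the leaves of $T_i$ are at distance $\delta+h_i$. The usage
cost therefore rises by at least $\delta-1-5h\varepsilon$. With no extra edge,
$\delta=h+1$ and this exceeds $\alpha$. With two or three extra edges, the
saving is less than $1$. With one extra edge that does not end at $c_i$, we
have $\delta\ge2$ and the usage cost rises.

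In the remaining case, $v$ only moves its edges within the subtrees of its
children. Each of these is a complete $b$-ary tree with $b\ge2$. Averaged over
its automorphisms, the distance from a vertex of depth $t$ to one of depth $s$
is $s+t-2\sum_{j=1}^{\min\{s,t\}}b^{-j}\ge s$. Averaging does not increase a
symmetric norm, so attaching at the roots is optimal.\qed
\end{proof}

\section{Conclusion}

We have shown that expensive edges force trees under every symmetric norm that
all agents share, and that the relevant unit of price is $\|\one\|$. The proof
combines the degree and min-cycle methods with a new comparison of the depths
of the parts attached to a biconnected component. The classical upper bounds on
the price of anarchy, and its unboundedness in the worst case, extend to the
same class of norms.

The best universal constant in the tree theorem remains open, and we expect it
to be much smaller than $10^5$. It would also be interesting to close the gap
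between Theorems~\ref{poa}(b) and~\ref{lowerpoa} for general norms. Finally,
our mixed population uses a number of different norms that grows with $\alpha$.
We do not know whether a tree theorem holds when the number of norms is
bounded, even if the only two are the mean and the maximum.

\begin{thebibliography}{99}
\bibitem{albers} Albers, S., Eilts, S., Even-Dar, E., Mansour, Y., Roditty, L.:
On Nash equilibria for a network creation game. In: SODA (2006)
\bibitem{alimi} Alimi, M., Bil\`o, D., Gawendowicz, H., Lenzner, P.: The price
of anarchy of the sum network creation game is not constant. arXiv:2612.27395
(2026)
\bibitem{am} \`Alvarez, C., Messegu\'e, A.: Network creation games: structure
vs anarchy. arXiv:1706.09132 (2017)
\bibitem{am2} \`Alvarez, C., Messegu\'e, A.: On the price of anarchy for
high-price links. In: WINE (2019)
\bibitem{bhatia} Bhatia, R.: Matrix Analysis. Springer (1997)
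\bibitem{bl} Bil\`o, D., Lenzner, P.: On the tree conjecture for the network
creation game. In: STACS (2018)
\bibitem{cs} Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum
norm and ordered optimization problems. In: STOC (2019)
\bibitem{demaine} Demaine, E.D., Hajiaghayi, M., Mahini, H., Zadimoghaddam, M.:
The price of anarchy in network creation games. ACM Transactions on Algorithms
8(2), Article 13 (2012)
\bibitem{dippel} Dippel, J., Vetta, A.: One $n$ remains to settle the tree
conjecture. In: STACS (2024)
\bibitem{fabrikant} Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H.,
Shenker, S.: On a network creation game. In: PODC, pp.~347--351 (2003)
\bibitem{mmm} Mamageishvili, A., Mihal\'ak, M., M\"uller, D.: Tree Nash
equilibria in the network creation game. Internet Mathematics 11 (2015)
\bibitem{ms} Mihal\'ak, M., Schlegel, J.C.: The price of anarchy in network
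creation games is (mostly) constant. Theory of Computing Systems 53(1), 53--72
(2013)
\bibitem{schlegel} Schlegel, C.: The price of anarchy in the max-distance
network creation game is not constant. arXiv:2609.17395 (2026)
\bibitem{wang} Wang, Q.: On tree equilibria in max-distance network creation
games. In: SAGT, pp.~293--310 (2022). arXiv:2106.15961
\end{thebibliography}
\end{document}
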